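\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\life}{\operatorname{life}}
\newcommand{\pr}{\operatorname{pr}}
\let\hat\widehat
\let\tilde\widetilde

\title{Minimax Analysis of Latent Persistence Intensity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A persistence intensity function averages the persistence diagrams of many point clouds. Each cloud is only a sample from an unobserved density. How much do $N$ clouds of $n$ points reveal about the topology of the densities themselves? Does the error in each cloud average out? We find the minimax rate jointly in $n$ and $N$ for $s$-H\"older densities in dimension $d$. The rate is exact up to constants when $d\ge3$ and $s\ne d$, and up to logarithms for all $d\ge2$. After polynomially many clouds the risk stops decreasing. It resumes only when $\log N$ is about $n^{d/(2s+d)}$, and a new estimator then gains a power of $n$. The lower bounds hide a parity check in the death time of one prominent feature. The upper bounds hold for every stable summary of a diagram.
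\end{abstract}

\section{Introduction}

Topological data analysis describes a distribution through features such as clusters, loops and voids. For a density $p$, these are the features of the upper level sets of $p$, and the \emph{persistence diagram} $\cD(p)$ lists the levels at which they appear and disappear \cite{CEH,CSGO}. Since $p$ is unknown, one computes the diagram of a density estimate instead \cite{Fasy}.

Many studies produce one point cloud for each of $N$ subjects. Chen, Wang, Rinaldo and Wasserman \cite{CWRW}, building on \cite{EIK}, proposed a model with two levels for such data. A population $\Pi$ generates $N$ distributions, and each distribution generates a cloud. They smooth and average the $N$ diagrams. If the resulting intensity has two derivatives, they obtain a mean integrated square error (MISE) of order $N^{-2/3}$.

Their target is the intensity of the \emph{estimated} diagrams. It changes with the size of the clouds and with the bandwidth of the density estimator. The quantity that describes the population alone is the intensity of the diagrams of the true densities, which we call the \emph{latent intensity}. How well can it be estimated? Can many small clouds replace a few large ones?

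Three lines of work bear on this question. The first treats the diagrams as the observations. It covers existence and estimation of intensities \cite{CD,DL,WKR}, testing \cite{HKK,BMMV} and regression \cite{PB}. The model of \cite{BMMV} allows perturbed template diagrams, but the estimand is still a mean of observed diagrams.

The second concerns a single function. For an $s$-H\"older signal in dimension $d$, the minimax bottleneck error from $n$ observations is $(\log n/n)^{s/(2s+d)}$ \cite{BCKL,Hen}. This does not limit the accuracy of a population average, since errors may cancel across clouds.

The third concerns populations of scalar parameters. From $N$ coins tossed $n$ times each, the law of the biases can be learned with Wasserstein error of order $\max\{1/n,(n\log N)^{-1/2}\}$ in a wide range of $n$ and $N$ \cite{TKV,VKVK}. Thus pooling improves on the error $n^{-1/2}$ for one coin as soon as $N\to\infty$. Smooth mixing densities are treated in \cite{LK} and finite alphabets in \cite{LRSS}. These are the closest results to ours, but their parameters have finite dimension.

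In this paper we determine the minimax risk for the latent intensity. With two derivatives, the optimal MISE is
$$
\left(N^{-1}+\rho^2\right)^{2/3},
$$
where $\rho=\rho(n,N)$ is the explicit function \eqref{eq:rho}. It behaves differently from the rate for coins. As long as $\log N$ is at most a power of $n$ smaller than $n^{d/(2s+d)}$, the value of $\rho$ is the error for a single cloud, including the logarithm. In this range smoothing and averaging is optimal, and no bias correction can improve its rate. For larger $N$, the value of $\rho$ falls to $n^{-\min\{s/d,1\}}$, where the population ceases to be identifiable. Theorem~\ref{thm:minimax} gives the precise statement.

Our proofs use the duality between polynomial approximation and moment matching, as in \cite{LNS,CL,VKVK}. The upper bound needs an approximation kernel for the sup norm that loses no logarithm of the dimension. Squared kernels for multivariate approximation go back to \cite{NS}, and we localize ours with the wave equation method of \cite{CGT}. The lower bound uses a reduction of parity to connectivity, an idea from complexity theory \cite{MP,DML}; see \cite{Amb} for related bounds on planar grids.

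\section{The Latent Intensity Function}

We work on the torus $\T=\R^d/\mathbb{Z}^d$ and fix a homological degree and a coefficient field. For continuous $f$, let $\cD(f)$ be the diagram of the upper level sets of $f$, without the features that never die. A feature that appears at level $w_2$ and disappears at level $w_1<w_2$ is recorded as $w=(w_1,w_2)$, and $\life(w)=w_2-w_1$. Write
$$
\Omega_\delta=\{w\in\R^2:\life(w)>\delta\},\qquad 0<\delta\le1 .
$$

We use the stability theorem in the following form \cite{CEH,CSGO}. If $\|f-g\|_\infty\le u$, there is a partial matching between $\cD(f)$ and $\cD(g)$ that moves each coordinate by at most $u$ and leaves unmatched only points of lifetime at most $2u$.

Let $r$ be the largest integer less than $s>0$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-H\"older constants of those of order $r$. For $B>1$, put
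$$
\Sigma=\{p:\ p\text{ is a probability density on }\T,\ \|p\|_{C^s}\le B\}.
$$
This set is compact in the sup norm. Every $p\in\Sigma$ is within $\delta/8$ of a piecewise linear function on one fixed triangulation, so stability gives
\begin{equation}\label{eq:count}
\sup_{p\in\Sigma}\#\big(\cD(p)\cap\Omega_{\delta/2}\big)<\infty .
\end{equation}

The sampling model is that of \cite{CWRW}. Densities $p_1,\ldots,p_N$ are drawn independently from $\Pi$. Given these, the clouds $\cX_1,\ldots,\cX_N$ are independent, and $\cX_i$ consists of $n$ independent points from $p_i$. Only the clouds are observed. The \emph{latent intensity function} $\kappa_\Pi$ is defined by
$$
\int_U\kappa_\Pi(z)\,dz=\E_{p\sim\Pi}\sum_{w\in\cD(p)\cap U}\life(w)
$$
for Borel sets $U\subset\Omega_{\delta/2}$. The weight is the one used in \cite{CWRW}.

\medskip\noindent{\bf Remark:}
The mean density does not determine $\kappa_\Pi$. If $\Pi$ is uniform over the translates of a bimodal density, the mean density is constant, while every $p_i$ has the same nonempty diagram in degree zero. For the same reason, the mean distribution in Lemma 1 of \cite{CWRW} must be understood as the mean law of a whole cloud.

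\section{Statistical Analysis}

We use the following assumptions, with fixed $\beta,A>0$.
\begin{enumerate}
\item[(A1)] $\Pi$ is a Borel probability measure on $\Sigma$.
\item[(A2)] $\kappa_\Pi$ exists and $\|\kappa_\Pi\|_{C^\beta(\Omega_{\delta/2})}\le A$.
\item[(K)] $K$ is a Lipschitz function on $\R^2$, supported in $[-1,1]^2$, with integral one. Its moments of positive order less than $\beta$ vanish.
\end{enumerate}
The case $\beta=2$ corresponds to the smoothness assumed in \cite{CWRW}. We do not require the densities to be Morse functions. The minimax risk is
$$
\cR(n,N)=\inf_{\hat\kappa}\ \sup_{\Pi}\ \E\int_{\Omega_\delta}(\hat\kappa(z)-\kappa_\Pi(z))^2\,dz ,
$$
where $\Pi$ satisfies (A1--2). The estimator may use all $nN$ points and need not compute any diagram.

Throughout, $n,N\ge3$. Constants $c,C$, and those implicit in $\asymp$, depend on the fixed parameters but not on $n$, $N$ or $\Pi$. Put
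$$
t=\log N,\qquad M=n^{d/(2s+d)} .
$$
Here $M$ is the number of cells that one cloud can resolve. Define
\begin{equation}\label{eq:rho}
\rho=\begin{cases}
\left(\dfrac{\log(eM/t)}{n}\right)^{s/(2s+d)} & \text{(I) if } t\le M,\\[3mm]
\max\left\{\dfrac{\log(et/M)}{t},\dfrac1n\right\}^{s/d} & \text{(II) if } t>M\text{ and } s<d,\\[3mm]
\dfrac1n\max\left\{\dfrac nt,1\right\}^{(s+d)/(2s)} & \text{(III) if } t>M\text{ and } s\ge d .
\end{cases}
\end{equation}
Let $\bar\rho=\rho$, except that $\bar\rho=\rho\log^3n$ when $s=d$ and $t>M$.

Our first lemma says that population averages can be estimated as if each density had been observed with sup norm error $\bar\rho$.

\begin{lemma}\label{lem:surrogate}
Let $d\ge1$. There are a Markov kernel sending $p\in\Sigma$ to a random $\tilde p\in\Sigma$, and a random variable $\xi\ge0$, such that
$$
\E\xi^2\le C\bar\rho^2,\qquad
\P(\|\tilde p-p\|_\infty>u\mid p)\le\P(\xi>u)\quad\text{for all }p,u .
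$$
Moreover, for each bounded Borel $F:\Sigma\to\R$ there is a statistic $T_F$ of one cloud such that, for every $\Pi$ satisfying (A1) and $p\sim\Pi$,
\begin{equation}\label{eq:surrogate}
\E\Big(\frac1N\sum_{i=1}^NT_F(\cX_i)-\E F(\tilde p)\Big)^2
\le\frac{\E F(\tilde p)^2}{N}+\frac{2\|F\|_\infty^2}{n^4}.
\end{equation}
If $t\le M^q$ for a fixed $q<1$, one may take $\tilde p$ to be a density estimate from the cloud and $T_F=F(\tilde p)$.
\end{lemma}

For large $N$, the surrogate $\tilde p$ is more accurate than any estimate from one cloud. It is never observed; only its averages are estimated.

For $z\in\Omega_\delta$, define
$$
F_z(p)=\sum_{w\in\cD(p)}\frac{\life(w)}{\tau^2}K\Big(\frac{z-w}{\tau}\Big),
\qquad
\hat\kappa(z)=\frac1N\sum_{i=1}^NT_{F_z}(\cX_i).
$$
In the last case of Lemma~\ref{lem:surrogate}, this is the smoothed average of \cite{CWRW}, applied to a particular density estimator.

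\begin{theorem}\label{thm:upper}
Assume (A1--2) and (K), and let $\tau=\min\{\delta/16,(N^{-1}+\bar\rho^2)^{1/(2\beta+2)}\}$. In every dimension and homological degree,
$$
\E\int_{\Omega_\delta}(\hat\kappa-\kappa_\Pi)^2
\le C\Big(\tau^{2\beta}+\frac1{N\tau^2}+\frac{\bar\rho^2}{\tau^2}\Big)
\le C\big(N^{-1}+\bar\rho^2\big)^{\beta/(\beta+1)} .
$$
\end{theorem}

For $\beta=2$, the first two terms are those of \cite{CWRW}. The third is the cost of finite clouds. The next lemma will show that it is unavoidable: the death time of one long feature can be shifted by about $\rho$ on average with almost no effect on the law of a cloud.

\begin{lemma}\label{lem:hide}
Consider degree zero and $d\ge2$. There are $\delta_0>0$ and a square $S\subset\R^2$, depending only on $d,s,B$, with the following property. Fix $\delta\le\delta_0$ and $\epsilon_0>0$. For all $n,N$ there are a number $0<\epsilon\le\epsilon_0$, a compact space $\Theta$, a signed measure $\nu$ and a continuous function $V$ on $\Theta$, and a continuous family $p_{a,b,\theta}\in\Sigma$ indexed by $S\times\Theta$, such that:
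\begin{enumerate}
\item[(i)] The only point of $\cD(p_{a,b,\theta})$ in $\Omega_{\delta/2}$ is $(a+V(\theta),b)$, and it lies in $\Omega_\delta$.
\item[(ii)] $\nu(\Theta)=0$, $\ \int(1+V^2/\epsilon^2)\,d|\nu|\le1$ and $\int V\,d\nu\ge\epsilon/4$.
\item[(iii)] $\big\|\int p_{a,b,\theta}^{\otimes n}\,d\nu(\theta)\big\|_{L^1}\le N^{-2}$ for all $(a,b)\in S$. For each $n$, this norm is zero when $N$ is large enough.
\item[(iv)] $\epsilon\ge c\rho$ if $d\ge3$, or if $d=2$ and $t\le n^q$ for a fixed $q<1/(2s+2)$. In all cases $\epsilon\ge c\rho/\log^Cn$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:minimax}
Consider degree zero, $d\ge2$ and $\delta\le\delta_0$. Then
$$
\cR(n,N)\asymp\big(N^{-1}+\rho^2\big)^{\beta/(\beta+1)}
$$
in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge3$ and $s\ne d$, for all $n$ and $N$;
\item[(b)] $d\ge3$ and $\log N\le M$, for any $s$;
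\item[(c)] $d=2$ and $\log N\le n^q$ with a fixed $q<1/(2s+2)$, for any $s$.
\end{enumerate}
In the remaining cases the same formula holds up to a factor $C\log^Cn$.
\end{theorem}

Thus $N$ clouds are worth $\min\{N,\rho^{-2}\}$ exactly observed diagrams. Formally setting $d=0$ in regime III recovers the rate for coins quoted in the introduction. The long plateau in regime I has no counterpart there.

\section{Applications of the Minimax Rates}

\subsection{Choosing the Size of the Clouds}

Take $\beta=2$ in the setting of Theorem~\ref{thm:minimax}. The rate $N^{-2/3}$ is attainable for the latent intensity if and only if
$$
\frac{n}{\log n}\gtrsim N^{1+d/(2s)} .
$$
Indeed, $\rho\ge1/n$, so attaining this rate forces $N$ to be at most polynomial in $n$. Case (b) or (c) then applies, with $\rho\asymp(\log n/n)^{s/(2s+d)}$.

For example, with twice differentiable planar densities, each cloud needs order $N^{3/2}\log N$ points. Once $N$ passes $(n/\log n)^{2/3}$, any polynomial number of further clouds improves the worst case risk by at most a constant factor.

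\subsection{Stable Summaries and Two Sample Tests}

The same rate governs scalar summaries, without (A2). By stability, a Lipschitz function of the diagram in the bottleneck distance is a Lipschitz function of $p$ in the sup norm. Examples are a value of a persistence landscape \cite{Bub} and the longest lifetime
$$
\ell(p)=\max_{w\in\cD(p)}\life(w),
$$
which we set to zero for an empty diagram.

\begin{theorem}\label{thm:stable}
Assume only (A1).
\begin{enumerate}
\item[(a)] For every $F:\Sigma\to\R$ that is $1$-Lipschitz in the sup norm, $\E_\Pi F$ can be estimated with root mean square error at most $C(N^{-1/2}+\bar\rho)$.
\item[(b)] In degree zero and in cases (a)--(c) of Theorem~\ref{thm:minimax}, the minimax root mean square error for $\E_\Pi\ell$ is of order $N^{-1/2}+\rho$.
\item[(c)] In degree zero, for $d\ge3$ and $s\ne d$, the supremum of $|\E_\Pi\ell-\E_{\Pi'}\ell|$ over populations whose $n$-point clouds have the same law is of order $n^{-\min\{s/d,1\}}$.
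\end{enumerate}
\end{theorem}

By (a) and Chebyshev's inequality, comparing two estimates detects a difference in mean summaries that exceeds a large multiple of $N^{-1/2}+\bar\rho$. By (c), some differences of order $n^{-\min\{s/d,1\}}$ are invisible to every test, however many clouds are collected.

\section{Conclusion}

We have determined how accurately the average topology of a population of densities can be learned from finite clouds. Smoothing and averaging estimated diagrams is minimax over a very long range of $N$. Beyond that range, pooling gives a polynomial improvement, which ends at the limit of identifiability.

Several questions remain. Our lower bounds concern connected components and $d\ge2$. For very large $N$, logarithmic gaps remain when $d=2$ or $s=d$. The loss excludes a strip along the diagonal. The estimators use $s$ and $B$, and the one for large $N$ is not designed for efficient computation. Finally, the least favorable densities have many nearly tied saddles, so faster rates may hold when critical values are well separated.

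\appendix
\section{Proofs}

In each regime of \eqref{eq:rho} we use a polynomial degree $k_*$ and a spatial scale $h$:
$$
\begin{array}{c|c|c|c}
 & k_* & h & \rho\\ \hline
\text{I} & t & (\log(eM/t)/n)^{1/(2s+d)} & h^s\\
\text{II} & \min\{n,\ t/\log(et/M)\} & k_*^{-1/d} & h^s\\
\text{III} & \min\{n,t\} & (k_*/n)^{1/(2s)} & h^{s-d}/k_*
\end{array}
$$
Always $n^{-C}\le h\le1$, $k_*\le n$ and $1/n\le\rho\le1$. In regimes II and III, $k_*\ge M$ and $k_*\ge h^{-d}$.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\gamma_x$ be the law $N(x,I)$ and $\gamma=\gamma_0$. For smooth $g$, put
$$
\|g\|_{x,\lambda}^2=\sum_\alpha\frac{\lambda^{|\alpha|}}{\alpha!}(\partial^\alpha g(x))^2
=\sum_{r\ge0}\frac{\lambda^r}{r!}\|\nabla^rg(x)\|_{HS}^2 ,
$$
where $HS$ denotes the Hilbert--Schmidt norm. The upper bound rests on three lemmas.

\begin{lemma}\label{lem:kernel}
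For all integers $m,k\ge1$ there is a polynomial $Q$ on $\R^m$ of degree at most $k$ with
$$
\int Q^2d\gamma=1,\qquad\int\|y\|_\infty^2Q(y)^2\,d\gamma(y)\le C\log(1+m/k),
$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $u=k/m$ and $R^2=8\|\chi'\|_\infty^2\log(1+1/u)$. Let $f_1$ be $\chi(\cdot/R)$, normalized in $L^2(\gamma)$ on the line. A shift by $R/2$ shows that $\gamma([R/2,R])\le e^{-R^2/8}\gamma([0,R/2])$. Since $\|\chi'\|_\infty\ge1$ and $\log(1+1/u)\ge1/(1+u)$,
$$
\int(f_1')^2d\gamma\le\|\chi'\|_\infty^2R^{-2}e^{-R^2/8}
\le\frac{(1+1/u)^{-1}}{8\log(1+1/u)}\le\frac u8 .
$$
Hence $f(y)=\prod_if_1(y_i)$ has norm one, is supported in $[-R,R]^m$, and satisfies $\langle\mathcal Lf,f\rangle\le k/8$. Here $\mathcal L=-\nabla^2+y\cdot\nabla$ is the Ornstein--Uhlenbeck operator, which has eigenvalue $r$ on Hermite polynomials of degree $r$.

The function $Q_0=\chi(\sqrt{\mathcal L/k})f$ is a polynomial of degree at most $k$. By Markov's inequality, degrees above $k/4$ carry at most half of $\|f\|^2$. So $\|Q_0\|^2\ge1/2$.

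Write $\chi(x)=\int\hat\chi(v)\cos(vx)\,dv$ with $\hat\chi$ rapidly decreasing. Then
$$
Q_0=\int\hat\chi(v)\cos\big(v\sqrt{\mathcal L/k}\big)f\,dv .
$$
The function $\cos(v\sqrt{\mathcal L})f$ has norm at most one. It solves the wave equation $\partial_v^2g+\mathcal Lg=0$, which has propagation speed one, with initial data $(f,0)$. The integrand above is therefore supported in $\{\|y\|_\infty\le R+|v|/\sqrt k\}$. Minkowski's inequality gives
$$
\big\|\,\|y\|_\infty Q_0\big\|_{L^2(\gamma)}\le C(R+k^{-1/2}).
$$
Since $1/k\le2\log(1+m/k)$, we may take $Q=Q_0/\|Q_0\|$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $Q$ be as in Lemma~\ref{lem:kernel}. For bounded Borel $f$ put $Gf(x)=\int f(x+y)Q(y)^2d\gamma(y)$, and let $G_Df$ be its Taylor polynomial of degree $D$ at zero. If $D\ge4k+12|x|^2$, then for all $\lambda>0$,
\begin{align}
|G_Df(x)-Gf(x)|&\le2^{-k}\|f\|_\infty,\label{eq:trunc}\\
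\|G_Df\|_{x,\lambda}&\le12^k\max\{1,16\lambda\}^{D/2}\,\|f\|_{L^2((\gamma+\gamma_x)/2)} .\label{eq:fock}
\end{align}
\end{lemma}

\begin{proof}
The function $Gf$ is entire. Expand $f(x+\cdot)=\sum a_\mu H_\mu$ and $Q^2=\sum_{|\mu|\le2k}b_\mu H_\mu$ in orthonormal Hermite polynomials. Gaussian hypercontractivity \cite[Chapter 5]{Jan} gives $\|Q\|_4\le3^{k/2}\|Q\|_2$, so $\sum b_\mu^2\le9^k$. Differentiating the kernel with Rodrigues' formula gives
$$
\partial^\alpha Gf(x)=\sum_{|\mu|\le2k}b_\mu a_{\mu+\alpha}\sqrt{(\mu+\alpha)!/\mu!} .
$$
By Cauchy--Schwarz and the identity $\sum_{|\alpha|=r}\binom\mu\alpha=\binom{|\mu|}r$,
\begin{equation}\label{eq:deriv}
\sum_{|\alpha|=r}\frac{(\partial^\alpha Gf(x))^2}{\alpha!}
\le9^k\sum_{|\mu|\le2k+r}a_\mu^2\binom{|\mu|}r
\le36^k2^r\|f\|_{L^2(\gamma_x)}^2 .
\end{equation}
In particular $\|Gf\|_{x,1/16}^2\le\frac87\,36^k\|f\|^2_{L^2(\gamma_x)}$.

Let $g_r$ be the homogeneous Taylor term of degree $r$ at zero. Then
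$$
\|\nabla^ig_r(x)\|_{HS}\le\|\nabla^rg_r\|_{HS}\,\frac{|x|^{r-i}}{(r-i)!}.
$$
Using $|x|^{2j}/j!\le16^{-j}e^{16|x|^2}$, and then \eqref{eq:deriv} at zero, we get
$$
\|g_r\|_{x,1/16}^2\le\|g_r\|_{0,1}^2\sum_{i=0}^r\binom ri16^{-i}\frac{|x|^{2(r-i)}}{(r-i)!}
\le36^ke^{16|x|^2}4^{-r}\|f\|_{L^2(\gamma)}^2 .
$$
Summing the norms over $r>D$ yields
$$
\|Gf-G_Df\|_{x,1/16}\le6^ke^{8|x|^2}2^{-D}\|f\|_{L^2(\gamma)}\le2^{-k}\|f\|_{L^2(\gamma)} .
$$
This proves \eqref{eq:trunc}, and the triangle inequality gives \eqref{eq:fock} for $\lambda=1/16$. The general case follows because $G_Df$ has degree at most $D$.
\end{proof}

The next lemma is a standard consequence of the Hoeffding decomposition.

\begin{lemma}\label{lem:ustat}
Let $\psi$ be a finite vector of bounded orthonormal functions on $\T$, and let $P$ be a polynomial of degree at most $n$. There is a statistic $U$ of one cloud such that, for all $p\in\Sigma$ and $a=\int\psi p$,
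$$
\E_pU=P(a),\qquad\E_pU^2\le\|P\|_{a,eB/n}^2 .
$$
\end{lemma}

\begin{proof}
Replace each monomial $a_{i_1}\cdots a_{i_r}$ by the average of $\psi_{i_1}(X_{j_1})\cdots\psi_{i_r}(X_{j_r})$ over distinct $j_1,\ldots,j_r$. The resulting $U$ is unbiased. Substituting $\psi=a+(\psi-a)$ gives $U=\sum_rU_r$, where $U_r$ is the average of
$$
\frac1{r!}\nabla^rP(a)\big[\psi(X_{j_1})-a,\ldots,\psi(X_{j_r})-a\big].
$$
Terms with different index sets are orthogonal. The covariance of $\psi(X)$ is at most $B$ times the identity. Hence
$$
\E_pU^2\le\sum_r\binom nr^{-1}\frac{B^r}{r!^2}\|\nabla^rP(a)\|_{HS}^2 .
$$
Finally, $n!/(n-r)!\ge(n!)^{r/n}\ge(n/e)^r$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:surrogate}]
Take a periodized Daubechies basis of regularity greater than $s$ \cite[Chapter 4]{GN}. It consists of the constant $1$ and, at each level $j\ge0$, a vector $\psi_j$ of $m_j\asymp2^{jd}$ functions. For $p\in\Sigma$ and $a_j=\int\psi_jp$, we have the standard bounds
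\begin{equation}\label{eq:wavelet}
|a_j|\le C_02^{-js},\qquad
\Big\|p-1-\sum_{j\le J}a_j\cdot\psi_j\Big\|_\infty\le C2^{-Js},\qquad
\|y\cdot\psi_j\|_\infty\le C2^{jd/2}\|y\|_\infty .
\end{equation}
Since $\Sigma$ is compact, there is a Borel nearest point map $\pr:C(\T)\to\Sigma$. It satisfies $\|\pr g-p\|_\infty\le2\|g-p\|_\infty$ for $p\in\Sigma$.

\emph{Step 1: moderate $N$.}
Let $r_n=(\log n/n)^{s/(2s+d)}$ and $2^{-Js}\asymp r_n$. Let $\hat a_j$ be the empirical coefficients and $\tilde p=\pr(1+\sum_{j\le J}\hat a_j\cdot\psi_j)$. There are at most $Cn$ coefficients, and $2^{Jd}\log n\le Cn$. By Bernstein's inequality, for $u\ge1$ each coefficient has error above $u\sqrt{\log n/n}$ with probability at most $2n^{-cu}$. So \eqref{eq:wavelet} gives
$$
\P(\|\tilde p-p\|_\infty>Cur_n\mid p)\le Cn^{1-cu}.
$$
We may take $\xi=Cr_n(1+Y)$ with $Y$ exponential. The statistic $T_F=F(\tilde p)$ satisfies \eqref{eq:surrogate}. This proves the lemma when $t\le M^q$, since then $r_n\asymp\rho$. It also proves it for bounded $n$, since $\rho\ge1/n$. From now on $n$ is large and $t>\sqrt M$.

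\emph{Step 2: the statistic.}
Let $k_0,\ldots,k_J$ be positive integers, chosen in Step 3. Put
$$
v_j^2=\min\{C_1/n,\ 4^{-js}/k_j\},\qquad x_j=a_j/v_j,\qquad
D_j=4k_j+\lceil12C_0^24^{-js}/v_j^2\rceil .
$$
Then $D_j\ge4k_j+12|x_j|^2$ for all $p\in\Sigma$. Fix $C_1\ge16eB$ so large that
\begin{equation}\label{eq:degree}
\sum_jD_j\le C\sum_jk_j+n/2 .
\end{equation}

Let $Q_j$ come from Lemma~\ref{lem:kernel} with parameters $m_j,k_j$. Let the $Y_j$ have laws $Q_j^2\gamma$ and be independent of each other and of $p$. Define
$$
\tilde p=\pr\Big(1+\sum_{j\le J}(a_j+v_jY_j)\cdot\psi_j\Big),\qquad
\xi=C2^{-Js}+C\sum_{j\le J}2^{jd/2}v_j\|Y_j\|_\infty .
$$
Then $\|\tilde p-p\|_\infty\le\xi$ and $(\E\xi^2)^{1/2}\le C\mathcal E$, where
\begin{equation}\label{eq:bias}
\mathcal E=2^{-Js}+\sum_{j\le J}2^{jd/2}\min\Big\{\frac1{\sqrt n},\frac{2^{-js}}{\sqrt{k_j}}\Big\}\sqrt{\log(1+2^{jd}/k_j)} .
\end{equation}

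Put $f(y_0,\ldots,y_J)=F(\pr(1+\sum_jv_jy_j\cdot\psi_j))$. Applying the operator $G$ of Lemma~\ref{lem:taylor} in each block and evaluating at $(x_j)$ gives $\E(F(\tilde p)\mid p)$. Applying $G_{D_j}$ instead gives a polynomial $P(a_0,\ldots,a_J)$. Provided that \eqref{eq:degree} is at most $n$, let $T_F$ be its unbiased estimator from Lemma~\ref{lem:ustat}.

In each block, $G$ integrates against a probability density. By \eqref{eq:trunc}, $G_{D_j}$ integrates against a function within $2^{-k_j}$ of that density in $L^1$. Therefore
\begin{equation}\label{eq:mean}
|\E_pT_F-\E(F(\tilde p)\mid p)|\le\|F\|_\infty\Big(\prod_j(1+2^{-k_j})-1\Big).
\end{equation}
Inequality \eqref{eq:fock} bounds a linear map between Hilbert spaces, and the norms of such maps multiply under tensor products. With $\lambda_j=eB/(nv_j^2)$, Lemma~\ref{lem:ustat} thus gives
$$
\E_pT_F^2\le\|F\|_\infty^2\prod_j144^{k_j}\max\{1,16\lambda_j\}^{D_j}.
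$$
If $v_j^2=C_1/n$, then $16\lambda_j\le1$. Otherwise $D_j\le Ck_j$ and $\lambda_j=eBk_j4^{js}/n$. Hence
\begin{equation}\label{eq:cost}
\E_pT_F^2\le\|F\|_\infty^2e^{CW},\qquad W=\sum_{j\le J}k_j\log(2+k_j4^{js}/n).
\end{equation}

\emph{Step 3: the degrees.}
Let $j_*=\lceil\log_2(1/h)\rceil$. Take $J=j_*$ in regimes I and II, and $J=\lceil s^{-1}\log_2n\rceil\ge j_*$ in regime III. Set aside for now regime III with $s=d$. Let $\vartheta=d/2$ in regime I and $\vartheta=\min\{d,|s-d|\}/2$ otherwise. For a small constant $c_1$, put
$$
k_j=\lceil c_1k_*2^{-\vartheta|j-j_*|}+\log^2n\rceil .
$$
For large $n$ we have $k_j\le k_*$, because $k_*\ge\sqrt M$. The ratio $k_*/(nh^{2s})$ is at most one in regimes I and III, and at most $(t/M)^{1+2s/d}$ in regime II. In each regime, therefore, $k_*\log(2+k_*/(nh^{2s}))\le Ct$. Summing geometric series gives
$$
W\le Cc_1t+C\log^4n,\qquad\sum_jk_j\le Cc_1n+C\log^3n ,
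$$
with $C$ independent of $c_1$.

Choose $c_1$ small and then $n$ large. Now \eqref{eq:degree} is at most $n$, \eqref{eq:mean} is at most $n^{-2}\|F\|_\infty$, and $\E_pT_F^2\le N^{1/2}\|F\|_\infty^2$. Since $N\ge e^{\sqrt M}\ge n^8$, we obtain \eqref{eq:surrogate}.

It remains to show that $\mathcal E\le C\rho$. In all regimes $2^{-Js}\le\rho$.
\begin{itemize}
\item In regime I, $2^{jd}/k_j\le CM/t$. The sum in \eqref{eq:bias} is at most $C(h^{-d}\log(eM/t)/n)^{1/2}=Ch^s$.
\item In regime II, use $\log(1+x)\le x$. Term $j$ is at most $2^{j(d-s)}/k_j\le C2^{-(d-s-\vartheta)(j_*-j)}\rho$.
\item In regime III, a term with $j>j_*$ is at most $2^{j(d-s)}/k_j\le C2^{-(s-d-\vartheta)(j-j_*)}\rho$. A term with $j\le j_*$ is at most $2^{jd}/\sqrt{nk_j}\le C2^{-(d-\vartheta/2)(j_*-j)}\rho$, since $h^{-d}/\sqrt{nk_*}=\rho$.
\end{itemize}
The last two cases give convergent geometric series.

Finally, in regime III with $s=d$, take $k_j=\lceil c_1k_*/\log^2n\rceil$ for all $j$. The bounds on $W$, on $\sum k_j$ and on \eqref{eq:mean} still hold. Each of the $O(\log n)$ terms in \eqref{eq:bias} is at most $C\rho\log^2n$, so $\mathcal E\le C\bar\rho$.
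\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:upper}]
Note that $1/n\le\bar\rho\le C\tau$. The functional $F_z$, and hence $T_{F_z}$, vanishes for $z$ outside a fixed bounded set. By \eqref{eq:count}, (A2) and (K),
$$
\|F_z\|_\infty\le C\tau^{-2},\qquad
\sup_{p\in\Sigma}\int_{\Omega_\delta}F_z(p)^2dz\le C\tau^{-2},\qquad
|\E F_z(p)-\kappa_\Pi(z)|\le C\tau^\beta .
$$

We compare $\E F_z(\tilde p)$ with $\E F_z(p)$. As a function of $w$, the summand in $F_z$ is bounded by $C\tau^{-2}$ and has Lipschitz constant $C\tau^{-3}$. If $\|\tilde p-p\|_\infty\le u\le\delta/16$, unmatched points contribute nothing, and stability gives
$$
|F_z(\tilde p)-F_z(p)|\le H(p,u):=C\tau^{-2}\min\{1,u/\tau\}\,\#\{w\in\cD(p):\|w-z\|_\infty\le\tau+u\}.
$$
For $u>\delta/16$ set $H(p,u)=C'\tau^{-2}$. By \eqref{eq:count}, we can choose $C'$ so that the bound persists and $H$ is nondecreasing in $u$.

The square in the display lies in $\Omega_{\delta/2}$, so by (A2) the expected count is at most $C(\tau+u)^2$. Thus $\E_\Pi H(p,u)\le C(u/\tau+u^2/\tau^2)$ for all $u\ge0$. Apply the stochastic domination in Lemma~\ref{lem:surrogate} conditionally on $p$, with $\xi$ independent of $p$. This gives
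$$
|\E F_z(\tilde p)-\E F_z(p)|\le\E H(p,\xi)\le C\bar\rho/\tau .
$$
Integrating \eqref{eq:surrogate} over $z$, the MISE is at most
$$
C\Big(\tau^{2\beta}+\frac{\bar\rho^2}{\tau^2}+\frac1{N\tau^2}+\frac1{n^4\tau^4}\Big).
$$
The last term is at most a constant times the second. Substituting $\tau$ completes the proof.
\end{proof}

We turn to the lower bounds. A \emph{network} is a subgraph of an integer grid box, with terminals at the lowest and highest corners. Each edge is a \emph{wire} or a \emph{contact}. A contact carries one of the labels $\pm\sigma_1,\ldots,\pm\sigma_m$, and all $2m$ labels occur equally often. Given $\sigma\in\{\pm1\}^m$, the wires and the contacts whose label equals $+1$ conduct. In a \emph{parity network}, a conducting path joins the terminals exactly when $\prod_i\sigma_i=1$. Negating one variable reverses this condition. A network extends to any larger box by adding a wire at its highest corner.

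\begin{lemma}\label{lem:network}
For large $L$, the box $\{0,\ldots,L\}^d$ contains a parity network with
\begin{enumerate}
\item[(a)] $m\ge cL^d$, if $d\ge3$;
\item[(b)] $m\ge cL$ and each label used four times, if $d=2$;
\item[(c)] $m\ge cL^2/\log^CL$, if $d=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A switch has two incoming and two outgoing wires. They are joined straight by two contacts $+\sigma_i$ and crosswise by two contacts $-\sigma_i$. This fixed graph has maximum degree three. Since $d\ge3$, it can be drawn without crossings in a grid cube of bounded side, with its ends at prescribed boundary positions. Chain $m\asymp L^d$ such cubes along a path that snakes through the box between opposite corners. The first incoming wire is joined to the first outgoing wire exactly when an even number of the $\sigma_i$ are negative.

(b) Let $r$ be even. For $1\le i\le r$, let ring $i$ be the boundary of $[-R_i,R_i]^2$, where $R_i=20+i$. For $j=0,\ldots,7$, call the point $(R_i,2j)$ node $(i,j)$. The unit edge above this node is a contact with label $(-1)^j\sigma_i$. All other ring edges are wires. For $i<r$, join nodes $(i,j)$ and $(i+1,j)$ by a wire when $j\equiv i\pmod2$. Inside ring 1, join node 0 to node 2, and node 4 to node 6. Outside ring $r$, lead disjoint wires from nodes 0 and 2 to the lowest and highest corners of a box of side $2r+42$.

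In ring $i$, the conducting contacts match each node $j\equiv i-1\pmod 2$ to node $j+e_i\pmod8$, where $e_i=(-1)^{i-1}\sigma_i$. With $E=\sum e_i$, the even nodes of ring $r$ are therefore joined in the pairs $\{E,E+2\}$ and $\{E+4,E+6\}$. The terminals are joined exactly when the even number $E$ is divisible by four. Flipping one variable changes $E$ by two. After negating $\sigma_1$ if necessary, we have a parity network.

(c) Suppose that a parity network with $m$ variables fits in a box of width $L_1$ and height $L_2$. The contacts of the ring network are vertical edges in only eight rows. Stretch that network horizontally by the factor $L_1+1$, and stretch these eight rows to height $L_2+3$. Each contact can now be replaced by a copy of the given network, placed to its right, with a wire returning along the top.

Use a separate block of $m$ variables for each ring, and negate one variable in the copies that replace negative labels. All labels still occur equally often. The result is a parity network with $rm$ variables in a box of size $CrL_1\times C(r+L_2)$.

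Start from a square of side $l$, apply this step with $r=2l$, reflect in the diagonal, and apply it again with $r=2l$. If $m(L)$ is the largest number of variables in a square of side $L$, we get $m(C_2l^2)\ge l^2m(l)$. With $l=\lfloor\sqrt{L/C_2}\rfloor$, this gives $m(L)/L^2\ge c\,m(l)/l^2$. After $O(\log\log L)$ iterations we reach a square of bounded side to which (b) applies.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $k\ge m\ge40$ be integers, $l=\lceil20k/m\rceil$ and $\omega(u)=|u|\operatorname{sign}(u)^m$. There is a signed measure $\nu_1$ on $[-1,1]$ with
$$
\int u^r\,d\nu_1=0\quad(m\le r\le k),\qquad
\int(1+l^2u^2)\,d|\nu_1|\le1,\qquad\int\omega\,d\nu_1\ge\frac1{4l}.
$$
\end{lemma}

\begin{proof}
Give $C[-1,1]$ the norm $\sup|g(u)|/(1+l^2u^2)$. By the Hahn--Banach and Riesz theorems, it suffices to show that $l\omega$ has distance at least $1/4$ from the span of $u^m,\ldots,u^k$.

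Suppose that $P$ in this span is closer. Then $|P(u)|\le\frac34(1+l^2u^2)$. The trigonometric polynomial
$$
g(x)=P(\sin x)\Big(\frac{\sin lx}{l\sin x}\Big)^2
$$
has degree at most $k+2l$, is bounded by $3/2$, and vanishes to order $m$ at zero. Bernstein's inequality gives $\|g^{(m)}\|_\infty\le\frac32(k+2l)^m$. Since $k/l+2\le m/10$, Taylor's theorem yields
$$
|g(1/l)|\le\frac32\,\frac{(k/l+2)^m}{m!}\le\frac32\Big(\frac e{10}\Big)^{40}.
$$
But $l\sin(1/l)\in[0.99,1]$, so $g(1/l)\ge(0.99-0.5)\sin^21>1/3$. This is a contradiction.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:hide}]
\emph{Step 1: the densities.}
Let $o_1=(\frac15,\ldots,\frac15)$ and $o_2=(\frac45,\ldots,\frac45)$. Let $\phi_1,\phi_2$ be translates, centered at these points, of a smooth radial bump of height one. The bump is supported in the ball of radius $1/10$ and decreases strictly with the radius there. Its integral is at most $1/25$.

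Take a parity network with $m$ variables and large side $L$. Scale it by $1/(10L)$ and place it in $[0.45,0.55]^d$. Prolong its terminals by monotone lattice wires along the diagonal, until these first come within $1/20$ of $o_1$ and $o_2$. Let $\Gamma$ be the union of all edges.

In this paragraph lengths are in lattice units. Convolve the indicator of the sup norm $0.15$-neighborhood of $\Gamma$ with a fixed radial mollifier of radius $0.05$. The result $g$ equals one on $\Gamma$ and vanishes outside the $0.2$-neighborhood, which we call the tube. For a contact $e$ with midpoint $c_e$, parallel to axis $j$, put $g_e(y)=g(y)\chi(5(y-c_e)_j)$ on the cube $\|y-c_e\|_\infty\le1/4$, and zero elsewhere. Every other edge has distance at least $1/4$ from this cube. So the $g_e$ are smooth and congruent, with disjoint supports.

Let $\Theta=[-1,1]\times\{\pm1\}^m$. For $\theta=(u,\sigma)$, write $\sigma_e$ for the value of the label of $e$, and put
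$$
g_\theta=4g+\sum_e(u\sigma_e-2)g_e .
$$
Then $0\le g_\theta\le4$, and $g_\theta=4$ on wires. We have $g_\theta\ge2+u\sigma_e$ along the contact $e$, and $g_\theta\le2+u\sigma_e$ on the cross section of the tube at $c_e$. Since the labels are balanced, $\int g_\theta$ does not depend on $\theta$.

For small constants $\eta$ and $c_2$, set $S=[1-2\eta,1-\eta]\times[1,1+\eta]$, $\delta_0=\eta/2$ and $\Delta=c_2L^{-s}$. With $a'=a-2\Delta$, define
$$
p_{a,b,\theta}=a'+(b-a')\phi_1+H\phi_2+\Delta g_\theta ,
$$
where $H$ makes the integral one. It does not depend on $\theta$, and $10\eta\le H\le C\eta$ if $c_2\le\eta/10$. Also $\|\Delta g_\theta\|_{C^s}\le Cc_2$. Choose $\eta$ small in terms of $d,s,B$, and then $c_2$ small in terms of $\eta,\delta,\epsilon_0$ as well. Then all these densities belong to $\Sigma$ and are at least $1/2$.

\emph{Step 2: their diagrams.}
Without the term $\Delta g_\theta$, the diagram is the single point $(a',b)$. By stability, $\cD(p_{a,b,\theta})$ has one point near $(a',b)$, and all its other points have lifetime at most $8\Delta\le\delta/2$.

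The tube stays at distance at least $1/40$ from $o_1$. So for small $c_2$, the maximum of the density outside the second ball is $b$, attained only at $o_1$. Every higher point is joined radially to $o_2$ at levels at least $b-4\Delta$. By the elder rule, it suffices to find the highest level at which $o_1$ and $o_2$ are connected, and to check that it is below $b-4\Delta$.

Write $u\sigma=|u|\sigma'$ with $\sigma'\in\{\pm1\}^m$. Each $o_i$ is joined to its terminal at level $a'+4\Delta$. A contact can be traversed at level $a+\Delta|u|$ if it conducts for $\sigma'$, and at level $a-\Delta|u|$ otherwise. At any higher level, its cross section is missing from the upper level set. Above $a'$, that set lies in the union of the tube and the two balls.

The network has a path between its terminals, but none made of wires alone. Hence the connection level is $a+\Delta|u|\prod\sigma_i'$. This proves (i), with
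$$
V(u,\sigma)=\Delta\,\omega(u)\prod_i\sigma_i .
$$

\emph{Step 3: the signed measure.}
Let $\nu(du,\{\sigma\})=2^{-m}(\prod_i\sigma_i)\,\nu_1(du)$ and $\epsilon=\Delta/l$. In regimes I and II take $\nu_1$ to be a mass $1/2$ at $u=1$, with $l=1$ and $k=m$. In regime III take $\nu_1$ and $l$ from Lemma~\ref{lem:dual}, with $k=\max\{m,\lceil15k_*\rceil\}$; Step 4 will ensure $m\ge40$. In both cases (ii) holds.

The integral of $(u\sigma)^\alpha$ against $\nu$ vanishes unless every $\alpha_i$ is odd, which forces $|\alpha|\ge m$. Together with the moment conditions on $\nu_1$, this shows that $\nu$ annihilates all polynomials in $u\sigma$ of degree less than $k$.

Fix $(a,b)$ and write $p_\theta=p_0+u\sum_i\sigma_if_i$. The $f_i$ have disjoint supports, zero integrals and equal $L^2$ norms, and $|f_i|\le\Delta$. So $\|f_i\|_2^2\le\Delta^2/m$. Let $Z$ denote the norm in (iii). By Cauchy--Schwarz with respect to $p_0^{\otimes n}$,
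\begin{equation}\label{eq:chi}
Z^2\le\iint\Big(1+uu'\sum_i\sigma_i\sigma_i'\int\frac{f_i^2}{p_0}\Big)^nd\nu\,d\nu
\le\sum_{r=k}^n\binom nr(2\Delta^2)^r
\le\sum_{r=k}^n\Big(\frac{2en\Delta^2}k\Big)^r .
\end{equation}

In regime I we need a sharper bound. Consider a Poisson process with intensity $2np_{(1,\sigma)}$. Its restrictions to the supports of the $f_i$ and to the rest of $\T$ are independent. The $i$th restriction has a law $P_i^\pm$ that depends only on $\sigma_i$. The $\nu$-mixture of the laws of the process therefore factors, and its total variation norm is $\frac12\prod_i\mathrm{TV}(P_i^+,P_i^-)$.

The Hellinger affinity of $P_i^+$ and $P_i^-$ is
$$
\exp\Big(-n\int\big(\sqrt{p_0+f_i}-\sqrt{p_0-f_i}\big)^2\Big)\ge e^{-2n\|f_i\|_2^2}.
$$
Hence $\mathrm{TV}(P_i^+,P_i^-)\le1-\frac12e^{-4n\|f_i\|_2^2}$. The process has at least $n$ points with a probability that is at least $1/2$ and does not depend on $\sigma$. On that event, $n$ randomly chosen points form a cloud. Thus
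\begin{equation}\label{eq:xor}
Z\le\exp\Big(-\frac m2e^{-4n\|f_1\|_2^2}\Big).
\end{equation}

\emph{Step 4: the size of the network.}
Choose a network with $L\ge1/h$ and $m\ge40h^{-d}$. By Lemma~\ref{lem:network}, this is possible with $L\le C/h$ if $d\ge3$, and with $L\le Ch^{-1}\log^Cn$ if $d=2$. Note that $\Delta\le h^s$.
\begin{itemize}
\item In regime I, put $y=eM/t$. Then $4n\|f_1\|_2^2\le\frac12\log y$ and $m\ge40M/\log y$. By \eqref{eq:xor}, $-\log Z\ge20t\sqrt y/(e\log y)\ge2t$.
\item In regime II, $k=m\ge40k_*$. If $k_*=n$, the sum in \eqref{eq:chi} is empty. Otherwise put $y=et/M$, so that $k_*=t/\log y$. The ratio in \eqref{eq:chi} is at most $M/(ek_*)=(\log y)/y\le\min\{e^{-1},y^{-1/2}\}$. Hence $Z^2\le2y^{-20k_*}=2e^{-20t}$.
\item In regime III, the sum is again empty if $k_*=n$. Otherwise $k_*=t$, and the ratio is at most $2e/15\le1/e$ because $nh^{2s}=k_*$. Hence $Z^2\le2e^{-15t}$.
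\end{itemize}
For fixed $n$ and large $N$ we have $k_*=n$. This proves (iii).

We have $l=1$ in regimes I and II, and $l\le Ck_*h^d$ in regime III. So $\epsilon=\Delta/l\ge c\rho\,(Lh)^{-s}$. This proves (iv), except for the sharper planar claim.

For that claim, use Lemma~\ref{lem:network}(b) with $L=\lceil C_3(n/\log n)^{1/(2s+2)}\rceil$. Each $f_i$ now consists of eight bumps, so
$$
4n\|f_i\|_2^2\le Cn\Delta^2L^{-2}\le CC_3^{-2s-2}\log n .
$$
Since $m\ge cL$ and $q<1/(2s+2)$, a large $C_3$ in \eqref{eq:xor} gives $-\log Z\ge2n^q\ge2t$. Here $\epsilon=\Delta\ge c\rho$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:minimax}]
The upper bounds are Theorem~\ref{thm:upper}. By Lemma~\ref{lem:hide}(iv), it suffices to prove the lower bounds $c\epsilon^{2\beta/(\beta+1)}$ and $cN^{-\beta/(\beta+1)}$.

Fix a smooth probability density $\pi$ supported in $S$. Put
$$
\tau=\epsilon^{1/(\beta+1)},\qquad\pi_\tau(a,b)=\pi(a,b)\cos(a/\tau),\qquad\lambda=|\nu|/|\nu|(\Theta).
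$$
Since $|\nu|\le\lambda$ and $\nu(\Theta)=0$, both $\pi\otimes\lambda\pm\pi_\tau\otimes\nu$ are probability measures on $S\times\Theta$. Define $\Pi_\pm$ as follows. With a small fixed probability $c_0$, draw $(a,b,\theta)$ from the corresponding measure and return $p_{a,b,\theta}$. Otherwise return the uniform density, whose diagram is empty. By (iii), the two laws of the $N$ clouds have total variation distance at most $1/N\le1/3$.

By (i), the latent intensities on $\Omega_{\delta/2}$ vanish outside $\Omega_\delta$ and equal
$$
\kappa_\pm(z)=c_0\life(z)\Big(\int\pi(z_1-V,z_2)\,d\lambda\pm g(z)\Big),\qquad
g(z)=\int\pi_\tau(z_1-V,z_2)\,d\nu .
$$
The first integral has bounded $C^\beta$ norm. By (ii), $\nu(\Theta)=0$ and $\int|V|\,d|\nu|\le\epsilon$, so
$$
\|g\|_{C^\beta}\le\epsilon\|\partial_1\pi_\tau\|_{C^\beta}\le C\epsilon\tau^{-1-\beta}=C .
$$
Hence (A2) holds for small $c_0$.

For small $\tau$ we have $\|\partial_1\pi_\tau\|_2\ge c/\tau$. Taylor's formula and (ii) then give
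$$
\|g\|_2\ge\frac\epsilon4\|\partial_1\pi_\tau\|_2-\frac{\epsilon^2}2\|\partial_1^2\pi_\tau\|_2
\ge c\frac\epsilon\tau-C\frac{\epsilon^2}{\tau^2}.
$$
These constants depend only on $\pi$. For small $\epsilon_0$ it follows that $\|\kappa_+-\kappa_-\|_{L^2(\Omega_\delta)}\ge c\epsilon^{\beta/(\beta+1)}$. Le Cam's two point inequality \cite[Chapter 2]{Tsy} gives the first bound.

For the second, set $\Delta=0$ in Step 1 of the previous proof, so that the diagram is exactly $\{(a,b)\}$. Draw $(a,b)$ from an unknown density $f$ on $S$ in a fixed $C^\beta$ ball around $\pi$, and mix with the uniform density as before. Then $\kappa_\Pi(z)=c_0\life(z)f(z)$, and the clouds can be simulated from $N$ independent draws from $f$. The classical lower bound for the MISE of a bivariate $C^\beta$ density is $cN^{-\beta/(\beta+1)}$. It follows from Assouad's lemma \cite[Chapter 2]{Tsy}, applied to mean zero bumps of width $N^{-1/(2\beta+2)}$ added to $\pi$.
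\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:stable}]
(a) Subtract the value of $F$ at the uniform density, so that $\|F\|_\infty\le B$. Then combine \eqref{eq:surrogate} with $|\E F(\tilde p)-\E F(p)|\le\E\xi\le C\bar\rho$.

(b) The functional $\ell$ is $2$-Lipschitz, so (a) gives the upper bound. Apply Lemma~\ref{lem:hide} with $\delta=\delta_0$ and fix $(a,b)$. Then $\ell(p_{a,b,\theta})=b-a-V(\theta)$. Drawing $\theta$ from $\lambda\pm\nu$ gives two populations whose means differ by at least $\epsilon/2$. Their data laws are within $1/3$ in total variation, which gives the lower bound $c\rho$. For the lower bound $cN^{-1/2}$, mix one fixed $p_{a,b,\theta}$ with the uniform density, once with weight $1/2$ and once with weight $1/2+cN^{-1/2}$.

(c) As $N\to\infty$, $\rho$ tends to $n^{-\min\{s/d,1\}}$. If two populations give the same law of a cloud, every estimator has the same law under both. The upper bound follows from (a) by letting $N\to\infty$. For large $N$, the two populations built from $\lambda\pm\nu$ have identical cloud laws by Lemma~\ref{lem:hide}(iii). This gives the lower bound.
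\end{proof}

\end{document}
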